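\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Memory-dependent abstractions of stationary stochastic systems:\\ sharp perturbation bounds on compact state spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banse, Romao, Abate and Jungers stated that the memory-$\ell$ Markov abstraction of a continuous, observable, deterministic system behaves exactly like the system under a noise that vanishes as $\ell$ grows. They left the stochastic case open. We treat every Borel stochastic system with finitely many outputs on a compact subset of the unit ball of $\RR^n$, started from an invariant measure. Its abstraction, built from exact probabilities, is the output process of the system under a noise that reads the state and the last $\ell+1$ outputs, and whose mean size $\epsilon_\ell$ satisfies $\sum_\ell\epsilon_\ell^2\le 7n$. Observability, continuity and ergodicity are not needed. Conversely, every sequence in $[0,1]$ whose squares sum to at most $n$ is, up to an absolute constant, a lower bound on the noise for some system. Almost sure bounds need further hypotheses: we give a counterexample to the original statement, and sufficient conditions for both deterministic and stochastic systems.
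\end{abstract}

\section{Introduction}

A finite abstraction is useful for verification only if one knows how it relates to the concrete system. When the abstraction is learned from output data, this relation is not built into the model and has to be proved. A natural data-driven model is the Markov chain $\Sigma_\ell$ that draws each output given the previous $\ell$, with the frequencies observed on the system. Banse, Romao, Abate and Jungers \cite{BRAJ} proposed to justify it as an \emph{exact} model of a slightly perturbed system. Their Theorem~1 concerns a continuous map $F$ of a compact set that is observable, meaning that trajectories with equal outputs converge to each other. It states that $\Sigma_\ell$ has the behaviour of $x_{k+1}=F(x_k+w_k)$, for a noise $w_k\sim W(x_k,k)$ with $\|w_k\|<\epsilon(\ell)\to0$. No rate is given, and stochastic systems are left open.

To see what can be expected, consider a system whose runs of the output $1$ always have even length. The model $\Sigma_\ell$ loses count in a run longer than $\ell$, and produces spurious runs of odd length. To imitate such a run, the noise must change the parity stored in the state. This move does not shrink as $\ell$ grows, but it does become rare. We show in Section~\ref{sec:examples} that this can happen under all the hypotheses of \cite[Theorem~1]{BRAJ}, so that statement needs an additional assumption. A general theorem has to allow large moves of small probability.

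We prove such a theorem and show that it is optimal. Throughout, the state space is a compact subset of the unit ball of $\RR^n$. Unless stated otherwise, the system starts from an invariant measure and $\Sigma_\ell$ has exact probabilities.
\begin{itemize}
\item For every stochastic system, $\Sigma_\ell$ is reproduced exactly, over the infinite horizon, by a noise whose mean size is square-summable in $\ell$ (Theorem~\ref{thm:main}). The bound depends on $n$ alone. The noise reads the last $\ell+1$ outputs. If the invariant measure has no atoms, a memoryless change of the kernel suffices (Corollary~\ref{cor:kernel}).
\item Square-summability is the exact general law, even for continuous observable systems. The dependence on $n$ is also sharp (Theorem~\ref{thm:lower}).
\item If the transition density is bounded above and below and the output classes are Lipschitz domains, the noise is almost surely exponentially small (Corollary~\ref{cor:uniform}).
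\item For deterministic systems, one move in each block of $\lfloor\ell/2\rfloor$ steps suffices, even for estimated probabilities (Theorem~\ref{thm:det}). This order is optimal in the worst case. If the dynamics and the output map are continuous, the moves are uniformly small under a condition weaker than observability (Corollary~\ref{cor:prox}).
\end{itemize}

Other work on these models gives different guarantees. Behavioural inclusion for deterministic systems is proved in \cite{CPM,CK}. For stochastic systems that converge to a unique invariant measure, \cite{TO} bounds the total variation error on the state distribution at a given time. Finite windows are also studied in control under filter stability \cite{KY}, and in prediction, where mutual information bounds the error for finite-state models \cite{SKLV} and for continuous models with non-degenerate noise \cite{PT}. None of these results represents the abstraction as a perturbed system. Such a representation is classical for Ulam's method (see \cite{BK}), where the noise is small because the partition is fine. Here the partition is fixed. Our construction develops the idea in \cite{BRAJ} of resetting the conditional law of the state at each step. Its cost is estimated with Neyman's entropy argument for martingales of probabilities \cite{Ney}.

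Section~\ref{sec:setting} gives the setting and the construction. The upper bounds are proved in Section~\ref{sec:results}. Two case studies in Section~\ref{sec:examples} provide the counterexample and the lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

\section{Definitions and methodology}\label{sec:setting}

\subsection{Definitions}

Fix any norm on $\RR^n$. We study the system $\Sigma$ given by
\[
x_{k+1}\sim T(\cdot\,|\,x_k),\qquad y_k=H(x_k),\qquad x_0\sim\mu ,
\]
where $T$ is a Borel Markov kernel on $X\subset\RR^n$ and $H$ is a Borel map from $X$ to a finite alphabet $\mathcal A$. It is \emph{deterministic} if $T(\cdot|x)$ is the Dirac mass at a point $F(x)$. The following is assumed everywhere.

\begin{assumption}\label{ass}
The set $X$ is compact and lies in the closed unit ball. The probability measure $\mu$ is invariant for $T$.
\end{assumption}

The unit ball only fixes the scale. We write $(\bar x_k,\bar y_k)_{k\in\mathbb Z}$ for the stationary process of $\Sigma$, and $y_i^j$ for $y_i\dots y_j$. For a word $v$ of length $m$, let
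\[
p(v)=\PP(\bar y_{-m+1}^{\,0}=v),\qquad \mu_v=\PP(\bar x_0\in\cdot\mid \bar y_{-m+1}^{\,0}=v)\quad\text{if }p(v)>0 .
\]
Let $v'$ be $v$ without its first letter. By the Markov property and stationarity, for a word $s$ with $p(s)>0$, a letter $a$ and a Borel set $B$,
\begin{equation}\label{eq:filter}
\int T\big(B\cap H^{-1}(a)\,\big|\,z\big)\,\mu_s(dz)=\frac{p(sa)}{p(s)}\,\mu_{sa}(B),
\end{equation}
where the right side is zero if $p(sa)=0$. Mutual information $I(\cdot\,;\cdot)$ is taken with natural logarithms.

\begin{definition}[Perturbation]\label{def:pert}
A \emph{perturbation} of $\Sigma$ is a process $(x_k,w_k)_{k\ge0}$ such that $z_k:=x_k+w_k\in X$ and, given $x_0,w_0,\dots,x_k,w_k$, the state $x_{k+1}$ has law $T(\cdot\,|\,z_k)$. Its outputs are $y_k=H(x_k)$. Unless stated otherwise, $x_0\sim\mu$.
\end{definition}

The noise may depend on the whole history, and our lower bounds hold in this generality.

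\subsection{Memory-based Markov chains}

\begin{definition}[Markov model and realisation]
A \emph{memory-$\ell$ Markov model} is a Markov chain on a subset of $\mathcal A^\ell$ whose transitions have the form $s\to(sa)'$. A path $s_0,s_1,\dots$ spells a sequence $y_0y_1\dots$ through $s_k=y_k^{k+\ell-1}$. A perturbation \emph{realises} the model if its output sequence has the same law as this sequence.
\end{definition}

The abstraction $\Sigma_\ell$ has states $\mathcal S_\ell=\{s\in\mathcal A^\ell:p(s)>0\}$ and initial law $p$, and moves from $s$ to $(sa)'$ with probability $p(sa)/p(s)$. This is the model of \cite{BRAJ} under exact sampling from $\mu$. Let $\QQ_\ell$ be the law of the sequence it spells. This law is stationary, and each block of $\ell+1$ letters has law $p$. Under $\QQ_\ell$, the letters $y_{k-\ell}$ and $y_{k+1}$ are independent given the $\ell$ letters between them.

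\subsection{Construction of the perturbation}

The abstraction forgets its oldest output at each step. Algorithm~\ref{alg} makes the state forget it too, by transporting $\mu_v$ to $\mu_{v'}$.

\begin{algorithm}[H]
\caption{Perturbation associated with $\Sigma_\ell$}\label{alg}
\begin{enumerate}
\item For each $v\in\mathcal A^{\ell+1}$ with $p(v)>0$, fix a coupling $\gamma_v(dx,dz)$ of $\mu_v$ and $\mu_{v'}$.
\item For $k<\ell$, set $w_k=0$.
\item For $k\ge\ell$, let $v=y_{k-\ell}^k$, draw $z_k$ from the conditional law $\gamma_v(dz\,|\,x_k)$, and set $w_k=z_k-x_k$.
\end{enumerate}
\end{algorithm}

To choose the couplings we use partitions at all scales. A ball is covered by $5^n$ balls of half its radius. Hence there are nested Borel partitions $\mathcal C_0=\{X\},\mathcal C_1,\dots$ of $X$ such that $|\mathcal C_j|\le5^{jn}$ and each piece of $\mathcal C_j$ lies in a ball of radius $2^{-j}$. For probability measures $\pi_1,\pi_2$ on $X$, put
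\[
D_j(\pi_1,\pi_2)=\tfrac12\sum_{C\in\mathcal C_j}|\pi_1(C)-\pi_2(C)| .
\]
Finally, let
\begin{equation}\label{eq:e}
\Delta_{j,\ell}=\sum_{v\in\mathcal A^{\ell+1}}p(v)\,D_j(\mu_v,\mu_{v'}),\qquad e_\ell=\sum_{j\ge1}2^{1-j}\Delta_{j,\ell}.
\end{equation}

\section{Technical Results}\label{sec:results}

We start by checking that the construction is exact.

\begin{proposition}\label{prop:exact}
For any choice of couplings, Algorithm~\ref{alg} realises $\Sigma_\ell$. For every $k\ge\ell$, the pair $(x_k,z_k)$ has law $\sum_vp(v)\gamma_v$.
\end{proposition}

\begin{proof}
We show by induction on $k\ge\ell-1$ that, given $y_0^k$, the point $z_k$ has law $\mu_s$ with $s=y_{k-\ell+1}^k$. For $k=\ell-1$ no noise has acted, so this holds and $y_0^{\ell-1}$ has law $p$. Suppose it holds at time $k$. By \eqref{eq:filter}, given $y_0^k$ we have $y_{k+1}=a$ with probability $p(sa)/p(s)$, and in that case $x_{k+1}$ has conditional law $\mu_{sa}$. So $(x_{k+1},z_{k+1})$ has conditional law $\gamma_{sa}$, and $z_{k+1}$ has conditional law $\mu_{(sa)'}$. This completes the induction and shows that the outputs have law $\QQ_\ell$. In particular $y_{k-\ell}^k$ has law $p$, which gives the last claim.
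\end{proof}

The next lemma is the usual multiscale coupling, an idea that goes back to \cite{AKT}.

\begin{lemma}\label{lem:coupling}
Any probability measures $\pi_1,\pi_2$ on $X$ have a coupling $\gamma$ such that, for all $j\ge0$,
\[
\gamma\big(\|x-z\|>2^{1-j}\big)\le D_j(\pi_1,\pi_2).
\]
It satisfies $\int\|x-z\|\,d\gamma\le\sum_{j\ge1}2^{1-j}D_j(\pi_1,\pi_2)$.
\end{lemma}

\begin{proof}
Fix $J$ and go through the levels $j=J,J-1,\dots,0$. In each $C\in\mathcal C_j$, let $r_1,r_2$ be the parts of $\pi_1|_C,\pi_2|_C$ not yet coupled. If both are non-zero, add $r_1\otimes r_2/\max\{r_1(C),r_2(C)\}$ to the coupling. This exhausts the smaller part. All pairs coupled so far lie within pieces of $\mathcal C_j$, so they are at distance at most $2^{1-j}$, and the $\pi_1$-mass left in $C$ is $(\pi_1(C)-\pi_2(C))^+$. The total mass left is thus $D_j(\pi_1,\pi_2)$, which is zero for $j=0$. We obtain a coupling that satisfies the first bound for $j\le J$.

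By compactness, these couplings have a weak limit point $\gamma$ as $J\to\infty$, with the same marginals. The sets $\{\|x-z\|>2^{1-j}\}$ are open, so $\gamma$ satisfies the first bound for all $j$. The second follows by integrating $\gamma(\|x-z\|>r)$ over the intervals $r\in[2^{1-j},2^{2-j}]$, $j\geq1$.
\end{proof}

The main result needs no hypothesis beyond Assumption~\ref{ass}.

\begin{theorem}\label{thm:main}
Let $\Sigma$ satisfy Assumption~\ref{ass}. For every $\ell\ge1$, Algorithm~\ref{alg} with the couplings of Lemma~\ref{lem:coupling} realises $\Sigma_\ell$. Every $x_k$ has law $\mu$, and all $w_k$ with $k\ge\ell$ have the same law. If $w^{(\ell)}$ has this law, then
\begin{enumerate}
\item[(a)] $\displaystyle\sum_{\ell\ge1}\PP\big(\|w^{(\ell)}\|>2^{1-j}\big)^2\le jn$ for every integer $j\ge1$;
\item[(b)] $\EE\|w^{(\ell)}\|\le e_\ell$ and $\displaystyle\sum_{\ell\ge1}e_\ell^2\le7n$;
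\item[(c)] $\displaystyle\sum_{\ell\ge1}\PP\big(w^{(\ell)}\ne0\big)^2\le\tfrac12 I(\bar x_0;\bar x_1)$, where the right side may be infinite.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claims follow from Proposition~\ref{prop:exact} and $\sum_vp(v)\mu_v=\mu$. Together with Lemma~\ref{lem:coupling}, that proposition gives
\begin{equation}\label{eq:tail}
\PP\big(\|w^{(\ell)}\|>2^{1-j}\big)\le\Delta_{j,\ell},\qquad \EE\|w^{(\ell)}\|\le e_\ell .
\end{equation}
Let $Q_j$ be the piece of $\mathcal C_j$ that contains $\bar x_0$. We argue as in \cite{Ney}, with the memory in the role of time. The average over $v\sim p$ of the relative entropy of $\mu_v$ with respect to $\mu_{v'}$, both restricted to $\mathcal C_j$, is $I(Q_j;\bar y_{-\ell}\mid\bar y_{-\ell+1}^{\,0})$. The inequalities of Jensen and Pinsker therefore give
\[
\Delta_{j,\ell}^2\le\sum_vp(v)D_j(\mu_v,\mu_{v'})^2\le\tfrac12I(Q_j;\bar y_{-\ell}\mid\bar y_{-\ell+1}^{\,0}).
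\]
By the chain rule, for every $L$,
\begin{equation}\label{eq:chain}
\sum_{\ell=1}^L\Delta_{j,\ell}^2\le\tfrac12I(Q_j;\bar y_{-L}^{\,-1}\mid\bar y_0)\le\tfrac12\log|\mathcal C_j|\le\tfrac12jn\log5 .
\end{equation}
Since $\log5<2$, this proves (a). Jensen's inequality with the weights $2^{-j}$ gives $e_\ell^2\le4\sum_j2^{-j}\Delta_{j,\ell}^2$. As $\sum_jj2^{-j}=2$, we get $\sum_\ell e_\ell^2\le4n\log5\le7n$, which is (b).

For (c), data processing and the Markov property give
\[
I(Q_j;\bar y_{-L}^{\,-1}\mid\bar y_0)\le I(Q_j,\bar y_0;\bar y_{-L}^{\,-1})\le I(\bar x_0;\bar x_{-1})=I(\bar x_0;\bar x_1).
\]
The numbers $\Delta_{j,\ell}$ are non-decreasing in $j$, and $\PP(w^{(\ell)}\neq0)\le\lim_j\Delta_{j,\ell}$ by \eqref{eq:tail}. Let $j\to\infty$ and then $L\to\infty$ in the first inequality of \eqref{eq:chain}.
\end{proof}

In particular, $\epsilon(\ell)=\sqrt{e_\ell}$ tends to zero and $\PP(\|w_k\|>\epsilon(\ell))\le\epsilon(\ell)$ at all times. Moreover, for all but at most $jn/\delta^2$ values of $\ell$, we have $\PP(\|w_k\|>2^{1-j})\le\delta$ at all times. This count does not involve the dynamics or the alphabet.

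Other initial laws $\nu\le\kappa\mu$ cost one extra move, whose size we do not control. Start the model from the law of the first $\ell$ outputs under $\nu$, and redraw $z_{\ell-1}$ from $\mu_s$ with $s=y_0^{\ell-1}$. The induction in Proposition~\ref{prop:exact} is unchanged. The output law is at most $\kappa\QQ_\ell$, so for $k\ge\ell$ the law of $w_k$ is at most $\kappa$ times that of $w^{(\ell)}$.

The noise of Theorem~\ref{thm:main} reads past outputs. If we may change the kernel itself, this memory can be stored in the state. Let $\mathsf K$ be the Kantorovich ($1$-Wasserstein) distance.

\begin{corollary}\label{cor:kernel}
Suppose that $\mu$ has no atoms. For all $\ell\ge1$ and $\delta>0$ there is a Markov kernel $T'$ on $X$, with invariant measure $\mu$, such that the system $(T',H,\mu)$ has output law $\QQ_\ell$ and
\[
\int\mathsf K\big(T'(\cdot|z),T(\cdot|z)\big)\,\mu(dz)\le e_\ell+\delta .
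\]
\end{corollary}

\begin{proof}
We use the following theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW}. Given finitely many finite atomless measures $m_i$, and finitely many measurable functions $\eta_s\ge0$ with sum $1$, there is a measurable partition $(E_s)$ with $m_i(E_s)=\int\eta_s\,dm_i$ for all $i,s$.

Take $J$ with $2^{1-J}\le\delta$, and let $\mathcal D$ be the common refinement of $\mathcal C_J$ and the output partition. Apply the theorem to $\eta_s=p(s)\,d\mu_s/d\mu$, $s\in\mathcal S_\ell$, and to the measures $\mu|_C$ and $T(C|z)\mu(dz)$, $C\in\mathcal D$. Then $\mu(E_s)=p(s)$, and $\tilde\mu_s:=\mu(\cdot|E_s)$ agrees with $\mu_s$ on $\mathcal D$. In particular, $H$ equals the last letter of $s$ almost everywhere on $E_s$. If $z\sim\tilde\mu_s$ and $x\sim T(\cdot|z)$, then by \eqref{eq:filter} $H(x)=a$ with probability $p(sa)/p(s)$. The corresponding conditional law $\tilde\mu_{sa}$ of $x$ agrees with $\mu_{sa}$ on $\mathcal D$.

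For $z\in E_s$, define $T'(\cdot|z)$ as follows. Draw $x\sim T(\cdot|z)$, put $v=sH(x)$, and move $x$ according to the coupling of $\tilde\mu_v$ and $\tilde\mu_{v'}$ from Lemma~\ref{lem:coupling}. If $p(v)=0$, leave $x$ in place. Then
\[
\tilde\mu_sT'=\sum_a\frac{p(sa)}{p(s)}\,\tilde\mu_{(sa)'} .
\]
Hence $\mu=\sum_sp(s)\tilde\mu_s$ is invariant. Since the $E_s$ are disjoint, induction shows that, given the sets $E_s$ visited so far, the state has law $\tilde\mu_s$ for the current index $s$. So this index follows the chain $\Sigma_\ell$, and the outputs have law $\QQ_\ell$ by stationarity. The mean size of the move bounds the integral in the statement, and is at most $\sum_{j\le J}2^{1-j}\Delta_{j,\ell}+2^{1-J}\le e_\ell+\delta$.
\end{proof}

For non-degenerate kernels, Algorithm~\ref{alg} also gives an almost sure bound.

\begin{corollary}\label{cor:uniform}
Suppose that $T(dx'|x)=t(x,x')\,dx'$ with $1/\lambda\le t\le\lambda$ on $X\times X$, for some $\lambda>1$. Suppose that each class $H^{-1}(a)$ is, up to a Lebesgue null set, a connected open set with Lipschitz boundary. Then there is a constant $K$ such that every $\Sigma_\ell$ has a realisation with $\|w_k\|\le K(1-\lambda^{-2})^\ell$ for all $k$, almost surely.
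\end{corollary}

\begin{proof}
We may assume $\ell\ge2$. We use the standard forgetting argument for filters \cite{CMR}. Let $v=y_{-\ell}\dots y_0$, and let $G$ be the open set associated with $y_0$, of volume $|G|$. Whether we condition on $v$ or on $v'$, the states $\bar x_{-\ell+1},\dots,\bar x_0$ form a Markov chain with the same transitions. The density of the step to time $i$ is proportional to $t(x,x')h_i(x')$, where $h_i(x')=\PP(\bar y_i^{\,0}=y_i^0\mid\bar x_i=x')$. It is therefore at least $\lambda^{-2}h_i(x')/\int h_i$, so each step contracts total variation by the factor $1-\lambda^{-2}$. The two conditional laws of $\bar x_{-1}$ are thus within $(1-\lambda^{-2})^{\ell-2}$ of each other.

The density of the last step lies between $\lambda^{-2}/|G|$ and $\lambda^2/|G|$ on $G$. So the densities of $\mu_v$ and $\mu_{v'}$ obey the same bounds, and differ by at most $\lambda^2(1-\lambda^{-2})^{\ell-2}/|G|$. By \cite[Theorem~1.2]{GS}, two probability densities on a bounded connected Lipschitz domain, with common positive lower and upper bounds, are at $\infty$-transportation distance at most a constant times their $L^\infty$ distance. The constant depends only on the domain and the bounds. Use the resulting couplings in Proposition~\ref{prop:exact}.
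\end{proof}

We turn to deterministic systems, where the noise can plan ahead. Let $\langle s\rangle$ be the set of states whose first outputs spell $s$, and define
\[
\rho(m)=\sup\Big\{\min_{0\le i<m}\|F^i(x)-F^i(x')\| \;:\; x,x'\in\langle s\rangle\text{ for some }s\in\mathcal A^m\Big\}\le 2 .
\]
This number is small if trajectories with equal outputs come close \emph{once} within $m$ steps.

\begin{theorem}\label{thm:det}
Let $\Sigma$ be deterministic and satisfy Assumption~\ref{ass}. Let $\ell\ge2$, $m=\lfloor\ell/2\rfloor$ and $\delta>0$. Consider any memory-$\ell$ Markov model with states in $\mathcal S_\ell$, and any probability measure $\nu\ll\mu$ such that $\nu(\langle s\rangle)$ is the initial probability of each state $s$. Then the model has a realisation with $x_0\sim\nu$ such that, almost surely,
\begin{enumerate}
\item[(a)] $\|w_0\|\le\delta$ and $\|w_k\|\le\rho(m)$ for all $k\ge1$;
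\item[(b)] for each $j\geq 0$, $w_k\ne0$ for at most one $k$ in $[jm,(j+1)m)$.
\end{enumerate}
If the periodic points of $F$ are $\mu$-null, we may also require that the law of $w_k$ given the history be $W(x_k)$, for one time-invariant kernel $W$.
\end{theorem}

\begin{proof}
Split each $\langle s\rangle$, $s\in\mathcal S_\ell$, into finitely many Borel sets of diameter at most $\delta$. Discard the $\mu$-null ones and choose a point in each of the others. Let $\Xi$ be the set of chosen points. Since $\mu(\langle s\rangle)=p(s)>0$, we can fix $\xi_s\in\Xi\cap\langle s\rangle$ for each $s$.

Draw $x_0\sim\nu$, and let $\xi^0$ be the point chosen in its piece. Run the model, with fresh randomness, from the state $s_0$ with $x_0\in\langle s_0\rangle$. Let $y_0y_1\dots$ be the sequence it spells, and put $\xi^j=\xi_{s_{jm}}$ for $j\ge1$. Then
\begin{equation}\label{eq:spell}
H(F^i(\xi^j))=y_{jm+i}\qquad(j\ge0,\ 0\le i<\ell).
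\end{equation}
As $2m\le\ell$, the points $F^m(\xi^{j-1})$ and $\xi^j$ share their first $m$ outputs. For $j\ge1$, let $i_j$ be the first $i\in[0,m)$ that minimises $\|F^{m+i}(\xi^{j-1})-F^i(\xi^j)\|$. This minimum is at most $\rho(m)$. Put $\tau_0=0$ and $\tau_j=jm+i_j$, and define
\[
z_k=F^{k-jm}(\xi^j)\quad\text{for }\tau_j\le k<\tau_{j+1},\qquad x_{k+1}=F(z_k).
\]
For $\tau_j<k\le\tau_{j+1}$ we have $x_k=F^{k-jm}(\xi^j)$ with $k-jm<2m$, so $H(x_k)=y_k$ by \eqref{eq:spell}. The noise $w_k=z_k-x_k$ vanishes outside the times $\tau_j$, and (a) and (b) follow.

Now suppose that the periodic points are null. Atoms of $\mu$ are periodic by Poincar\'e recurrence, so there are none. By invariance, the sets $\{x:F^i(x)=q\}$ for $q\in X$, and $\{x:F^i(x)=F^{i'}(x)\}$ for $i<i'$, are null. Choosing the points of $\Xi$ one at a time, we can therefore make the points $F^i(\xi)$, with $\xi\in\Xi$ and $0\le i<\ell$, pairwise distinct.

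For $\tau_j<k\le\tau_{j+1}$, the state $x_k$ then determines $\xi^j$ and $i=k-jm$. The history $x_0,w_0,\dots,x_k$ reveals exactly $x_0,\xi^0,\dots,\xi^j$ and the event $m+i_{j+1}\ge i$. Given $x_0,\xi^0,\dots,\xi^j$, the law of $\xi^{j+1}$ depends only on $\xi^j$. Both that event and $w_k$ are determined by $(i,\xi^j,\xi^{j+1})$, in a way that does not depend on $j$. Hence the conditional law of $w_k$ is a function of $x_k$ alone. Finally, $w_0$ is a function of $x_0$, and $x_0$ is almost surely none of the points $F^i(\xi)$. So one kernel $W$ serves at all times.
\end{proof}

The theorem applies to $\Sigma_\ell$ with $\nu=\mu$. It also applies to Markov models estimated from finitely many trajectories of $\Sigma$, since observed words almost surely have positive probability. For these one can take for $\nu$ a mixture of the measures $\mu(\cdot\,|\,\langle s\rangle)$. The exact-sampling assumption of \cite{BRAJ} is thus not needed in the deterministic case.

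\begin{corollary}\label{cor:prox}
Suppose that $F$ and $H$ are continuous, and that $\liminf_k\|F^k(x)-F^k(x')\|=0$ whenever $x$ and $x'$ have the same outputs at all times. Then $\rho(m)\to0$, so $\Sigma_\ell$ has a realisation with $\|w_k\|\le\epsilon(\ell)$ for all $k$ almost surely, where $\epsilon(\ell)\to0$.
\end{corollary}

\begin{proof}
The function $\rho$ is non-increasing. If $\rho(m)>\epsilon>0$ for all $m$, choose for each $m$ a pair that has equal outputs and stays $\epsilon$ apart for $m$ steps. By continuity, a limit point of these pairs has both properties at all times, a contradiction. Apply Theorem~\ref{thm:det} with $\delta=1/\ell$.
\end{proof}

The proof in \cite{BRAJ} bounds the noise by the largest diameter of a cell $F^{\ell-1}(\langle s\rangle)$, $s\in\mathcal A^\ell$. If these diameters tend to zero, so does $\rho$, as one sees by taking $i=m-1$ in its definition. The converse fails, and observability does not make the cells shrink. For the doubling map of the circle, observed through the first binary digit, every cell is a half-circle, while $\rho(m)=O(2^{-m})$.

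\section{Case studies}\label{sec:examples}

The first case study is built on the even shift, a standard example in symbolic dynamics \cite{LM}.

\begin{example}[Deterministic system]\label{ex:det}
Let $X$ be the set of sequences in $\{A,B\}^{\mathbb N}$ without two consecutive $B$'s, and let $F$ be the shift. Embed $X$ in $[0,1]$ by reading $A$ and $B$ as the ternary digits $0$ and $2$. Points at distance less than $1/9$ then share their first two letters. Put $H(x)=0$ if $x$ begins with $AA$, and $H(x)=1$ otherwise, with the single exception $H(ABAB\dots)=2$. For $0<\theta\le1/2$, let $\mu_\theta$ be the stationary Markov measure under which $A$ is followed by $A$ with probability $\theta$. It is ergodic, has no atoms and has full support.
\end{example}

\begin{proposition}\label{prop:counter}
In Example~\ref{ex:det}, $F$ is a continuous observable map of a compact set. With $\mu=\mu_\theta$, every realisation of $\Sigma_\ell$ satisfies
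\[
\liminf_{N\to\infty}\frac1N\sum_{k<N}\PP\big(|w_k|\ge1/9\big)\ge\frac{\theta(1-\theta)^\ell}{6}.
\]
\end{proposition}

\begin{proof}
Continuity and compactness are clear. Take two trajectories with the same outputs. If the output $2$ occurs, they coincide from that time on. Otherwise they are not eventually alternating, so the output $0$ occurs. At that time both states begin with $A$. The outputs then determine all further letters, since $0$ repeats a letter and $1$ changes it. So the system is observable.

Suppose that a perturbation outputs $01^r0$ from time $k$, and that $|w_i|<1/9$ for $k\le i\le k+r$. For these $i$, the second letter of $x_i$ is the first letter of $x_{i+1}$. So $r$ changes of letter lead from $A$ to $A$, and $r$ is even. Each odd run therefore needs a move of size at least $1/9$ in its interval $[k,k+r]$. These intervals are disjoint for distinct runs.

The letter $A$ has stationary probability $1/(2-\theta)$, so $p(01^\ell)\ge\theta(1-\theta)^\ell/2$. From the state $1^\ell$, the model emits $0$ with some probability $\eta\in(0,\theta]$, and otherwise stays there. The number of further $1$'s is geometric, and has either parity with probability at least $(1-\eta)/(2-\eta)\ge1/3$. Hence a word $01^r0$ with $r$ odd starts at any given time with probability at least $\theta(1-\theta)^\ell/6$. Of the intervals that start before $N$, all but at most one end before $N$. Taking expectations gives the bound.
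\end{proof}

With $\theta=1/2$, no $\Sigma_\ell$ is realised by noise smaller than $1/9$. Even the sets of words of positive probability cannot agree. This contradicts \cite[Theorem~1]{BRAJ} as stated, where $H$ is arbitrary, and shows that continuity of $H$ cannot be dropped from Corollary~\ref{cor:prox}. With $\theta=1/(2\ell)$, the bound is at least $1/(24\ell)$. So the frequency of moves in Theorem~\ref{thm:det} has the optimal worst-case order.

The second case study adds one coin toss per step to a shift.

\begin{example}[Stochastic switched system]\label{ex:sto}
Fix integers $n,j\ge1$ and let $d=jn$. A state is $x=(\sigma;u_0,u_1,\dots)$, with $\sigma\in\{\pm1\}$ and $u_i\in\{\pm1\}^d$. The next state is $(\sigma';u_1,u_2,\dots)$, where $\sigma'$ is a fresh fair sign. The output is
\[
H(x)=(u_0,u_1)\ \text{ if }\sigma=1,\qquad H(x)=(u_0,*)\ \text{ if }\sigma=-1 .
\]
Thus the coin decides whether the next symbol is announced early.

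By a volume comparison, the unit ball of $\RR^n$ contains $2^d$ points at mutual distance at least $2^{-j}$. Assign one to each value of $u_1$. The states with that value form a Cantor set, which we embed homeomorphically in the unit ball, within $2^{-j-2}$ of the assigned point. States with different $u_1$ are then at least $2^{-j-1}$ apart.

The system switches between two continuous maps, $H$ is continuous, and the outputs determine the trajectory. Each stationary process $(U_k)$ in $\{\pm1\}^d$ gives an invariant measure, namely the law of $(\sigma;U_0,U_1,\dots)$ with an independent fair sign $\sigma$.
\end{example}

We need stationary processes with a given amount of conditional dependence at every lag. We build them one lag at a time, in a binary version of the pair-copula construction \cite{Joe,BM}.

\begin{lemma}\label{lem:process}
Let $\alpha_0,\alpha_1,\ldots\in[0,1/5]$ satisfy $\sum_\ell\alpha_\ell^2\le2/25$. There is a stationary process $(U_k)_{k\in\mathbb Z}$ in $\{\pm1\}$ such that
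\[
\EE\Cov\big(U_{-\ell},U_1\mid U_{-\ell+1}^0\big)\ge\tfrac56\alpha_\ell\qquad\text{for all }\ell\ge0 .
\]
\end{lemma}

\begin{proof}
We define positive laws $q_m$ on $\{\pm1\}^m$, starting from the trivial $q_0$ and the uniform $q_1$. Suppose that $q_\ell$ is both the left and the right marginal of $q_{\ell+1}$. For $v\in\{\pm1\}^\ell$, let $g=g(v)$ and $f=f(v)$ be the conditional means, under $q_{\ell+1}$, of the letter before $v$ and of the letter after $v$. For $b,c\in\{\pm1\}$, set
\[
q_{\ell+2}(bvc)=q_\ell(v)\,\frac{1+bg}{2}\,\frac{1+cf}{2}\,\big[1+\alpha_\ell(b-g)(c-f)\big].
\]
This is positive because $4\alpha_\ell<1$. Summing over $c$ gives $q_{\ell+1}(bv)$, and summing over $b$ gives $q_{\ell+1}(vc)$. By Kolmogorov's extension theorem, the $q_m$ are the marginals of a stationary process. The formula yields
\[
\Cov(b,c\mid v)=\alpha_\ell(1-g^2)(1-f^2),\qquad \EE[c\mid b,v]-f=\alpha_\ell(b-g)(1-f^2).
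\]
The martingale $M_\ell=\EE[U_1\mid U_{-\ell+1}^0]$ starts at $0$, and the second identity gives $\EE(M_{\ell+1}-M_\ell)^2\le\alpha_\ell^2$. Hence $\EE f^2=\EE M_\ell^2\le2/25$. The same argument in reversed time gives $\EE g^2\le2/25$. By the first identity, the mean covariance is at least $\alpha_\ell(1-4/25)\ge5\alpha_\ell/6$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\beta_1,\beta_2,\ldots\in[0,1]$ satisfy $\sum_\ell\beta_\ell^2\le jn$. The system of Example~\ref{ex:sto} has an invariant measure such that, for every $\ell\ge1$, every realisation of $\Sigma_\ell$ satisfies
\[
\PP\big(\|w_k\|\ge2^{-j-1}\big)\ge\frac{\beta_\ell}{24}\qquad\text{for all }k\ge\ell .
\]
\end{theorem}

\begin{proof}
Assign each $\ell$ with $\beta_\ell>0$ to the coordinate $i(\ell)=1+\lfloor\sum_{r<\ell}\beta_r^2\rfloor\in\{1,\dots,d\}$. The $\beta_\ell^2$ assigned to one coordinate sum to at most $2$. Let $(U_k)$ have independent coordinates, the $i$-th being given by Lemma~\ref{lem:process} with $\alpha_\ell=\beta_\ell/5$ if $\ell$ is assigned to $i$, and $\alpha_\ell=0$ otherwise. Let $\mu$ be the associated invariant measure.

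Fix $\ell$ with $\beta_\ell>0$, and $k\ge\ell$. We consider the following functions of the output sequence. Let $V=y_{k-\ell+1}^k$, and let $\sigma$ be the sign read from $y_k$. Let $b$ and $c$ be coordinate $i(\ell)$ of the first component of $y_{k-\ell}$ and of $y_{k+1}$, respectively. We compute the mean of $\sigma bc$ in two ways.

Write $\bar\EE$ and $\overline{\Cov}$ for means and covariances in the unperturbed system. Under $\QQ_\ell$, the variables $b$ and $c$ are independent given $V$, and $(b,V)$ and $(V,c)$ have their unperturbed laws. Also $\bar\EE[\sigma bc]=0$, because the coins are independent of $U$. As $\sigma$ is a function of $V$, it follows that
\[
\EE_{\QQ_\ell}[\sigma bc]=\bar\EE\big[\sigma\,\bar\EE[b|V]\,\bar\EE[c|V]\big]=-\bar\EE\big[\sigma\,\overline{\Cov}(b,c\mid V)\big].
\]
If $\sigma=1$, then $c$ is announced in $y_k$ and the covariance vanishes. If $\sigma=-1$, then $V$ carries exactly $U_{k-\ell+1}^k$ and the coins at these times. The coins and the other coordinates of $U$ are independent of coordinate $i(\ell)$. So Lemma~\ref{lem:process} gives
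\begin{equation}\label{eq:test}
\EE_{\QQ_\ell}[\sigma bc]\ge\frac12\cdot\frac56\cdot\frac{\beta_\ell}5=\frac{\beta_\ell}{12}.
\end{equation}

Now take any realisation, and let $\tilde c$ be coordinate $i(\ell)$ of the symbol $u_1$ of $x_k$. Both $b$ and $\tilde c$ are determined by the history up to $z_{k-1}$. By Definition~\ref{def:pert}, $\sigma$ is a fair sign independent of this history. Hence $\EE[\sigma b\tilde c]=0$, and \eqref{eq:test} gives
\[
\frac{\beta_\ell}{12}\le\EE[\sigma b(c-\tilde c)]\le2\,\PP(c\ne\tilde c).
\]
The symbol $u_0$ of $x_{k+1}$ is the symbol $u_1$ of $z_k$. So if $c\ne\tilde c$, then $x_k$ and $z_k$ differ in $u_1$, and $\|w_k\|\ge2^{-j-1}$.
\end{proof}

Taking $j=1$ gives $\EE\|w_k\|\ge\beta_\ell/96$, for any sequence in $[0,1]$ with $\sum_\ell\beta_\ell^2\le n$. Thus Theorem~\ref{thm:main}(b), with the trivial bound $\|w_k\|\le2$, describes the worst possible noise profiles up to an absolute constant. Varying $j$ shows that Theorem~\ref{thm:main}(a) is sharp up to an absolute constant for all $n$ and all $j\ge4$.

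For $n=j=1$, the example is one-dimensional and has six outputs. It already shows that no bound tending to zero holds at each memory $\ell$ for all systems. If every $\beta_\ell$ is positive, it also shows that continuity and observability do not give uniformly small noise for stochastic systems, in contrast with Corollary~\ref{cor:prox}.

\section{Conclusions}\label{sec:conclusion}

For a stationary system on a compact subset of $\RR^n$, the memory-$\ell$ abstraction with exact probabilities is an exact model of a perturbed system. The mean noise is square-summable in $\ell$, and this cannot be improved in general. For deterministic systems its time average can be made $O(1/\ell)$. Almost sure smallness holds under the additional conditions of Corollaries~\ref{cor:uniform} and~\ref{cor:prox}, but does not follow from observability.

Several questions remain. We treat estimated probabilities only for deterministic systems, and a non-stationary start costs one uncontrolled move in the stochastic case. We have not shown that the measure in Theorem~\ref{thm:lower} can always be chosen ergodic. It would also be useful to extend the results to systems with control inputs and to the variable-memory models of \cite{CK}.

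\end{document}
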